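# Observation of Periodic Systems: Exact Phase-by-Phase Limits of Oblivious and Anonymous Linear Consensus Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based filters for periodic systems are known to approach centralized Kalman filtering exponentially in the number $L$ of fusion steps. This paper asks how fast the convergence can be at each phase of the period, for linear filters that communicate by weighted-sum fusion steps of prescribed number and message length. The centralized filter is decomposed into chains of finite lifetime, and a deadline scheduling problem for these chains defines a polyhedron $\mathcal R$. For every nonzero $e\in\mathcal R$, a filter is constructed whose performance gap at phase $k$ is $O(\theta^{2e_kL})$. Here $\theta=\sigma$ for doubly stochastic weights with second singular value at most $\sigma<1$, and $\theta=\sigma/(1+\sqrt{1-\sigma^2})$ if the weights are also symmetric. Lower bounds on products of gaps then show that no other exponents are attainable in two settings. In the first, the filter does not know the symmetric weights, and half of the sensors span the range of the Kalman gain. In the second, the filter knows the weights but treats identical sensors alike, on explicit networks whose size grows polynomially with $L$. In a two-dimensional example, the best rate at even times prevents convergence at odd times altogether.

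## I. Introduction

Multirate sampling and sensor scheduling lead to linear periodic models, in which the amount of new information changes from one phase of the period to the next. The accuracy required of an estimate may change as well, for instance when a controller acts only at certain phases. For centralized Kalman filtering (CKF), the performance at each phase is the symmetric periodic positive semidefinite (SPPS) solution of a Riccati equation [1].

In a sensor network, CKF is commonly approximated by performing $L$ fusion steps per sample, as in consensus-on-measurement distributed filtering (CMDF) [2] and consensus-on-information distributed filtering (CIDF) [3]. Battilotti *et al.* [4] proved asymptotic optimality of a filter of this kind. Qian *et al.* quantified the convergence of CMDF for time-invariant systems [5] and for periodic systems [6]. They showed that the gap to CKF is $O(q^L)$ at every phase, for any $q$ above the second largest eigenvalue modulus of the weight matrix. Obtaining a better rate is listed in [6] as future work.

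Several improvements are available. Montijano *et al.* [7] accelerated consensus with Chebyshev polynomials, and Yan *et al.* [8] shortened the messages for time-invariant systems. Marelli *et al.* [9] wrote the CKF estimate as a sum of local estimates, so that fusion can be postponed until an estimate is needed. On the converse side, the lower bounds in [10], [11] concern a single averaging or optimization task. Li *et al.* [12] recently found, at high signal-to-noise ratio, the optimal decay exponent *in time* for a noise-free time-invariant plant observed over noisy channels.

These results do not identify the best exponent in $L$ for a periodic system. The difficulty is that a fusion step may serve the newest sample, refine older samples, or carry a coded mixture of both, so the phases compete for the same communication. This paper resolves that competition for linear filters. Its main contributions are as follows:

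1. A polyhedron $\mathcal R$ of phase-dependent exponents is derived from the system and the communication budget. Every nonzero point of it is attained by an explicit filter, including for unstable systems (**Theorem 1**).
2. The polyhedron is shown to be exact for filters that do not know the symmetric weights, under a spanning condition on the sensors (**Theorem 2**). It is also exact for filters that treat identical sensors alike, such as CMDF and CIDF, on explicit large networks (**Theorem 3**). Both bounds allow unlimited memory and arbitrary linear coding across coordinates and samples.
3. The lower bounds rest on a degree bound for minors of the input–output map of any linear filter (**Lemma 4**). They yield a closed form for the best period-averaged exponent in the same two settings (**Corollary 1**).

The bases $\theta^2$ come from standard tools, namely Chebyshev acceleration and the orthogonality principle. To the best of our knowledge, the region $\mathcal R$ and the matching lower bounds are new.

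Section II formulates the problem. Sections III and IV give the upper and lower bounds, Section V gives examples, and Section VI concludes.

*Notation:* $J_N=\frac1N\mathbf 1\mathbf 1^T$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The transition matrix is $\Phi_{k,t}=A_{k-1}\cdots A_t$, with $\Phi_{t,t}=I$. Throughout, $0<\sigma<1$ and $\theta_\sigma=\sigma/(1+\sqrt{1-\sigma^2})$.

## II. Preliminaries and Problem Formulation

### A. System Model

As in [6], $N$ sensors observe
$$x_{k+1}=A_kx_k+\omega_k,\qquad y_{i,k}=C_{i,k}x_k+v_{i,k},$$
where $x_k\in\mathbb R^n$. The noises are independent, white and zero-mean Gaussian, with covariances $Q_k>0$ and $R_{i,k}>0$. All matrices are $\mathcal T$-periodic and are extended to $k\in\mathbb Z$. The stacked quantities are denoted $y_k,C_k,R_k$. Put $S_{i,k}=C_{i,k}^TR_{i,k}^{-1}C_{i,k}$ and $S_k=\sum_iS_{i,k}$. The network has a nonnegative doubly stochastic weight matrix $\mathcal L=[l_{ij}]$. The following condition is assumed throughout.

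**Assumption 1.** The pair $(A_\cdot,C_\cdot)$ is uniformly observable in the sense of [6], i.e., some periodic output injection makes it asymptotically stable.

By [1], the periodic Riccati equation then has a unique SPPS solution $P_k>0$. Its gain is $K_k=[K_{1,k},\dots,K_{N,k}]$, where
$$K_{i,k}=A_k(P_k^{-1}+S_k)^{-1}C_{i,k}^TR_{i,k}^{-1},$$
and $\tilde A_k=A_k-K_kC_k$ is exponentially stable. To remove the centralized transient, let $x_0\sim\mathcal N(0,P_0)$, independently of the noises. The CKF prediction $\hat x_k=\mathbb E\{x_k\mid y_0,\dots,y_{k-1}\}$ has error covariance $P_k$ and obeys
$$\hat x_{k+1}=\tilde A_k\hat x_k+K_ky_k,\qquad \hat x_0=0.\tag{1}$$

### B. Linear Consensus Filters

*Interval* $k$ begins when $y_{k-1}$ arrives and ends when every node $i$ outputs its prediction $\hat x_{i,k}$. It contains $\ell_kL$ fusion steps. In each step, every node $j$ forms a message $z_j\in\mathbb R^{m_k}$, and node $i$ receives only $\sum_jl_{ij}z_j$. The integers $\ell_k\ge0$ and $m_k\ge1$ are fixed and $\mathcal T$-periodic, while $L$ grows.

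A filter is *linear* if all messages and outputs of a node are linear functions of its own measurements and of the values it has received so far. The coefficients are deterministic and may vary arbitrarily in time. Communication that does not involve the measurements, such as consensus on information matrices, only affects the coefficients and is not counted. Thus CMDF and CIDF, started from zero estimates, are linear filters with $\ell_k=1$ and $m_k=n$.

### C. Problem Formulation

By the orthogonality principle, the gap to CKF at time $k$ is
$$\Delta(k)=\frac1N\sum_i\mathbb E\|x_k-\hat x_{i,k}\|_2^2-\operatorname{tr}P_k=\frac1N\sum_i\mathbb E\|\hat x_{i,k}-\hat x_k\|_2^2 .\tag{2}$$
The steady-state gap at phase $k$ is $\Delta_k=\limsup_{p\to\infty}\Delta(k+p\mathcal T)$. For CMDF, the worst-node spectral-norm gap studied in [6] lies between $\Delta_k/n$ and $N\Delta_k$.

The problem is to determine which exponential rates in $L$ can be attained simultaneously by $\Delta_1,\dots,\Delta_{\mathcal T}$.

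### D. Useful Lemmas

**Lemma 1.** Let $p$ be a polynomial of degree at most $h$.

(a) There is a finite set $Z_h\subset[-\sigma,\sigma]$, independent of $p$, such that $\max_{Z_h}|p|\ge\theta_\sigma^h|p(1)|$.

(b) Let either $\psi(w)=\sigma w$ and $\theta=\sigma$, or $\psi(w)=\sigma(w+w^{-1})/2$ and $\theta=\theta_\sigma$. For every integer $G\ge2h+3$,
$$\max_{w^G=1,\ w\ne1}|p(\psi(w))|\ge\tfrac12(1-\sigma)(1-\theta)\theta^{h+1}|p(1)|.$$

The proof is given in Appendix A.

Next, define
$$U_k=\operatorname{im}K_{k-1},\qquad V_{k,h}=\sum_{k-h<t\le k}\Phi_{k,t}U_t,\qquad X_k=\bigcup_hV_{k,h}.$$
Call $(g_k)_{k\in\mathbb Z}$ a *trajectory* if $g_{k+1}-A_kg_k\in U_{k+1}$ for all $k$. Every response of (1) is a trajectory. The following lemma is a periodic Brunovský form [13], obtained by the shortest-basis argument of Forney [14].

**Lemma 2.** There is a family of trajectories $g^c$, called *chains*, which is invariant under the time shift by $\mathcal T$ and has the following properties. Each $g^c$ vanishes outside a finite set of times $I_c=\{\beta_c,\dots,\gamma_c\}$, and:

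(i) $\{g_k^c:\beta_c=k\}$ is a basis of $U_k$;

(ii) $\{g_k^c:k\in I_c\}$ is a basis of $X_k$;

(iii) every trajectory that vanishes before time $s$ is a linear combination, finite at each time, of chains with $\beta_c\ge s$.

The proof is given in Appendix B.

Chain $c$ is said to be *born* at $\beta_c$ and *alive* on $I_c$. Exactly $\dim V_{k,h}$ chains are alive at $k$ and born after $k-h$. Hence the sets $I_c$ are invariants of the system and can be found by rank computations.

## III. Convergence Analysis

### A. The Exponent Region

A *selection* $\mathcal S$ is a finite set of chains together with a deadline $k_c\in I_c$ for each of them. Define
$$\nu_u=\#\{c\in\mathcal S:\beta_c\le u\le k_c\},\qquad D(\mathcal S)=\sum_u\ell_u\min\{m_u,\nu_u\}.$$
Let $\mathcal R$ be the set of nonnegative $\mathcal T$-periodic sequences $e$ such that
$$\sum_{c\in\mathcal S}e_{k_c}\le D(\mathcal S)\quad\text{for every selection }\mathcal S.\tag{3}$$

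**Lemma 3.** A nonnegative $\mathcal T$-periodic $e$ belongs to $\mathcal R$ if and only if there are numbers $a_{c,u}$, $u\in I_c$, invariant under the shift by $\mathcal T$, such that
$$0\le a_{c,u}\le\ell_u,\qquad\sum_{c:\,u\in I_c}a_{c,u}\le\ell_um_u,\qquad\sum_{u=\beta_c}^ka_{c,u}\ge e_k\quad(k\in I_c).\tag{4}$$

The proof, which adapts Horn's flow formulation of multiprocessor scheduling [16], is given in Appendix C. Since (4) has finitely many distinct variables and constraints, $\mathcal R$ is a polyhedron, and optimizing over it is a linear program.

### B. Algorithm Convergence Analysis

Suppose that for some $\mu\ge1$ and $0<\theta<1$ there are real polynomials $p_h$, $h\ge0$, with
$$\deg p_h\le h,\qquad p_h(1)=1,\qquad\|p_h(\mathcal L)-J_N\|_2\le\mu\theta^h.\tag{5}$$
If $\|\mathcal L-J_N\|_2\le\sigma$, then $p_h(z)=z^h$ gives $\mu=1$ and $\theta=\sigma$. If $\mathcal L$ is also symmetric, the Chebyshev choice $p_h(z)=T_h(z/\sigma)/T_h(1/\sigma)$ gives $\mu=2$ and $\theta=\theta_\sigma$. For any primitive $\mathcal L$, the powers $z^h$ allow every $\theta<1$ above the second largest eigenvalue modulus.

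Fix a nonzero $e\in\mathcal R$ and a solution of (4), and put $h_{c,u}=\lfloor La_{c,u}\rfloor$. Choose a phase $k^*$ at which $e$ takes its largest value $e_{\max}$. The time $0$ and the positive times congruent to $k^*$ modulo $\mathcal T$ are called *anchors*. Let $t(k)$ be the latest anchor not exceeding $k$.

> **Algorithm 1** (node $i$, with $\hat x_{i,0}=0$)
>
> **Prediction:** $\zeta_{i,k}=\Phi_{k,t(k)}\hat x_{i,t(k)}$.
>
> **Correction:** Compute
> $$d_{i,k}=K_kC_k(\zeta_{i,k}-\hat x_{i,k})+NK_{i,k}(y_{i,k}-C_{i,k}\zeta_{i,k}),$$
> and expand $A_k\hat x_{i,k}+d_{i,k}=\sum_c\xi_i^c\,g^c_{k+1}$ over the chains alive at $k+1$.
>
> **Fusion:** $\hat x_{i,k+1}=\sum_c\big[p_{h_{c,k+1}}(\mathcal L)\,\xi^c\big]_i\;g^c_{k+1}$.

The expansion exists because $d_{i,k}\in U_{k+1}$ and, by induction, $\hat x_{i,k}\in X_k$.

The algorithm respects the budget by McNaughton's wrap-around rule [15]. In interval $u$, chain $c$ requires $h_{c,u}$ scalar fusions. List these requests chain after chain, and assign them cyclically to the $\ell_uL$ steps. By (4), the requests of one chain fall in distinct steps, and no step receives more than $m_u$ requests.

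**Theorem 1.** Suppose that (5) holds, and let $e\in\mathcal R$ be nonzero. There are constants $M_1$ and $L_0$ such that Algorithm 1 satisfies
$$\Delta(k)\le M_1N\theta^{2e_kL}\qquad\text{for all }k\ge0,\ L\ge L_0.$$
The constants depend on the network only through $\mu$ and $\theta$, and on the sensors only through $S_\cdot$ and $\max_{i,k}\|NS_{i,k}\|_2$.

*Proof.* Below, $\kappa$ denotes constants with this dependence, independent of $k$ and $L$. For random vectors $z=(z_1,\dots,z_N)$, write $|z|^2=\frac1N\sum_i\mathbb E\|z_i\|_2^2$. Split
$$\epsilon_{i,k}=\hat x_{i,k}-\hat x_k=\eta_k+\delta_{i,k},$$
where $\eta_k$ is the average over the nodes. Then $\Delta(k)=|\epsilon_k|^2=|\eta_k|^2+|\delta_k|^2$. Write $t=t(k)$.

Fusion preserves averages. Averaging the correction step and subtracting (1) gives
$$\eta_{k+1}=\tilde A_k\eta_k-\sum_iK_{i,k}C_{i,k}\Phi_{k,t}\delta_{i,t}.\tag{6}$$
Since $\tilde A_\cdot$ is exponentially stable, $\eta_0=0$ and $k-t<\mathcal T$, one has
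$$|\eta_k|\le\kappa\max_{\text{anchors }s<k}|\delta_s|\qquad(k\ge1).\tag{7}$$
Let a superscript $c$ denote the coordinate along chain $c$, stacked over the nodes. Since $(p_h(\mathcal L)-J_N)\mathbf 1=0$,
$$\delta^c_{k+1}=\big(p_{h_{c,k+1}}(\mathcal L)-J_N\big)(A_k\delta_k+d_k)^c.\tag{8}$$

To bound $d_k$, note that
$$\zeta_{i,k}-\hat x_{i,k}=\Phi_{k,t}\epsilon_{i,t}-\epsilon_{i,k}-(\hat x_k-\Phi_{k,t}\hat x_t),$$
$$y_{i,k}-C_{i,k}\zeta_{i,k}=v_{i,k}+C_{i,k}(x_k-\Phi_{k,t}\hat x_t-\Phi_{k,t}\epsilon_{i,t}).$$
The vectors $x_k-\Phi_{k,t}\hat x_t$ and $\hat x_k-\Phi_{k,t}\hat x_t$ have bounded second moments because $k-t<\mathcal T$. The Riccati equation gives
$$|(NK_{i,k}v_{i,k})_i|^2=N\operatorname{tr}(K_kR_kK_k^T)\le N\operatorname{tr}P_{k+1}.$$
Hence $|d_k|\le\kappa(\sqrt N+|\epsilon_t|+|\epsilon_k|)$. By (6) and (8), $|\epsilon_{k+1}|$ obeys a bound of the same form. Iterating at most $\mathcal T$ times from the anchor yields
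$$|\epsilon_k|+|d_k|\le\kappa(\sqrt N+|\epsilon_{t(k)}|).\tag{9}$$

Now use the chain structure. The vectors $d_{i,k}$ and $A_kg_k^{c'}-g_{k+1}^{c'}$ all lie in $U_{k+1}$, which is spanned by the chains born at $k+1$. Therefore
$$(A_k\delta_k+d_k)^c=\delta_k^c\qquad\text{whenever }\beta_c\le k<\gamma_c .$$
After its birth, the disagreement along a chain is thus changed only by fusion. It is zero for chains with $\beta_c\le0$. For the other chains alive at $k$, iterate (8) from the birth time and apply (5) and (9). By (4), $\sum_{u=\beta_c}^kh_{c,u}\ge Le_k-\#I_c$, and the lifetimes $\#I_c$ are bounded. Consequently,
$$|\delta_k|\le\kappa\,\theta^{Le_k}\Big(\sqrt N+\max_{\text{anchors }s<k}|\epsilon_s|\Big)\qquad(k\ge1).\tag{10}$$

It remains to show that $|\epsilon_s|\le\sqrt N$ at every anchor. This holds at $s=0$. If it holds at all anchors before the anchor $s$, then (10) gives $|\delta_{s'}|\le\kappa\sqrt N\theta^{Le_{\max}}$ for all anchors $s'\le s$. By (7), $|\epsilon_s|\le\kappa\sqrt N\theta^{Le_{\max}}$, with $\kappa$ independent of $s$. Since $e_{\max}>0$, this is at most $\sqrt N$ for $L\ge L_0$, which closes the induction. Now (7) and (10) give the claim, because $e_k\le e_{\max}$. ∎

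**Remark 1.** Keeping the CKF estimate in the network average follows the idea of [9]. The anchors ensure that the average is perturbed in (6) only by the disagreement at the most accurate phase. Otherwise, an inaccurate phase could contaminate all the others.

## IV. Performance Gap Analysis

This section shows that the inequalities (3) are necessary. Each selection is associated with a determinant that equals one for CKF and has low degree as a function of the weights.

Choose vectors $w_c$ with $K_{\beta_c-1}w_c=g^c_{\beta_c}$. Choose vectors $f_{c,k}$ such that $f_{c,k}^Tx$ is the coordinate of $x\in X_k$ along chain $c$. Both choices are made invariant under the shift by $\mathcal T$.

Consider a causal linear map $F$ from measurements to estimates, and let the matrix $F_k$ take $(y_0,\dots,y_{k-1})$ to the output at time $k$. For a selection with all $\beta_c\ge1$, define a square matrix $H[F]$ indexed by $\mathcal S$. Its $(c,c')$ entry is $f_{c,k_c}^T$ times the output at time $k_c$, when $y_{\beta_{c'}-1}=w_{c'}$ and all other measurements vanish.

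At most $n$ chains are born at any time, so
$$\|\text{row }c\text{ of }H[F]\|_2^2\le\kappa_0\|F_{k_c}\|_F^2,\qquad\kappa_0=n\max\|f_{c,k}\|_2^2\max\|w_c\|_2^2.\tag{11}$$
The measurement noise is white and independent of the state, so for real $F$,
$$\mathbb E\|F_k(y_0,\dots,y_{k-1})\|_2^2\ge r\|F_k\|_F^2,\qquad r=\min_k\lambda_{\min}(R_k).\tag{12}$$
Let $F^*$ denote the CKF map (1).

**Lemma 4.** One has $\det H[F^*]=1$. Moreover, freeze the coefficients of any linear filter and run it with $\mathcal L_0+\lambda\mathcal L_1$ in place of $\mathcal L$, where $\mathcal L_1$ has rank one and $\lambda\in\mathbb C$. Let $F(\lambda)$ be the resulting map at a given node. Then, for any constant $\alpha$,
$$\det H[F(\lambda)-\alpha F^*]$$
is a polynomial in $\lambda$ of degree at most $L\,D(\mathcal S)$.

The proof is given in Appendix D.

### A. Filters That Do Not Know the Weights

A linear filter is *oblivious* if its coefficients do not depend on $\mathcal L$. They may depend on $\sigma$, $L$, the node index and the models of all sensors. For such a filter, let $\bar\Delta_k$ be the supremum of $\Delta_k$ over all symmetric weight matrices with $\|\mathcal L-J_N\|_2\le\sigma$.

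**Assumption 2.** $N$ is even, and some set $\mathcal V_1$ of $N/2$ sensors satisfies $\sum_{i\in\mathcal V_1}\operatorname{im}K_{i,k}=\operatorname{im}K_k$ for all $k$.

For even $N$, this holds when the sensors come in identical pairs. It also holds when at least half of them take no measurements, as in the experiment of [6].

**Theorem 2.** Under Assumption 2, there is a constant $M_2>0$, depending only on the system, such that for every selection and every oblivious linear filter with finite gaps,
$$\prod_{c\in\mathcal S}\bar\Delta_{k_c}\ \ge\ M_2^{\#\mathcal S}\,\theta_\sigma^{2LD(\mathcal S)}.\tag{13}$$
Consequently, for a nonzero $\mathcal T$-periodic $e\ge0$, oblivious linear filters can attain $\bar\Delta_k=O(\theta_\sigma^{2e_kL})$ at all phases if and only if $e\in\mathcal R$.

*Proof.* Choose every $w_c$ supported on the sensors of $\mathcal V_1$. Let $s\in\mathbb R^N$ equal $1$ on $\mathcal V_1$ and $-1$ elsewhere, and put
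$$\mathcal L(\lambda)=J_N+\lambda ss^T/N.$$
For $\lambda\in[-\sigma,\sigma]$, this is an admissible weight matrix with positive entries. At $\lambda=1$, the two halves of the network are disconnected.

Let $F(\lambda)$ be the map at a node outside $\mathcal V_1$. Then $H[F(1)]=0$. By Lemma 4, the polynomial $p(\lambda)=\det H[F(\lambda)-F^*]$ has degree at most $h=LD(\mathcal S)$ and satisfies $|p(1)|=1$. Lemma 1(a) provides $\lambda\in Z_h$ with $|p(\lambda)|\ge\theta_\sigma^h$. On the network $\mathcal L(\lambda)$, Hadamard's inequality together with (2), (11) and (12) gives
$$\theta_\sigma^{2h}\le|p(\lambda)|^2\le\prod_{c\in\mathcal S}\frac{\kappa_0N}{r}\,\Delta(k_c).$$

Apply this argument to all shifts of $\mathcal S$ by sufficiently large multiples of $\mathcal T$. Since $Z_h$ is finite, one value of $\lambda$ occurs infinitely often. Passing to the upper limit on that network proves (13) with $M_2=r/(\kappa_0N)$.

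If $\bar\Delta_k=O(\theta_\sigma^{2e_kL})$, letting $L\to\infty$ in (13) gives (3). Conversely, Algorithm 1 with Chebyshev polynomials is oblivious, and Theorem 1 holds uniformly over the admissible weights. ∎

### B. Filters That Treat Identical Sensors Alike

CMDF and CIDF are not oblivious, since their gains depend on fused information matrices. They are covered by the next result, which does not require Assumption 2.

Given any system, replace sensor $i$ by $G$ copies $(j,i)$, $j=1,\dots,G$. Each copy has observation matrix $C_{i,k}$ and independent noise of covariance $GR_{i,k}$. This leaves $S_k$, $P_k$ and $\mathcal R$ unchanged, and CKF becomes $F^*$ applied to the measurements averaged over the copies. With $\Pi$ the cyclic shift of order $G$, take $\mathcal L=W\otimes J_N$, where
$$\begin{aligned}
W&=(1-\sigma)J_G+\sigma\Pi, & \theta&=\sigma &&\text{(directed case)},\\
W&=(1-\sigma)J_G+\sigma(\Pi+\Pi^T)/2, & \theta&=\theta_\sigma &&\text{(symmetric case)}.
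\end{aligned}\tag{14}$$
In both cases $\mathcal L$ is normal and $\|\mathcal L-J_{GN}\|_2\le\sigma$.

A linear filter is *anonymous* if all copies of a sensor use the same coefficients, which may depend arbitrarily on $\mathcal L$. The cyclic shift is a symmetry of these networks. Hence every deterministic linear design that ignores node labels is anonymous on them, including CMDF and CIDF with a common initialization.

**Theorem 3.** Consider either case of (14). For every selection there are constants $\varepsilon,M_3>0$, independent of $L$ and $G$, with the following property. If $G\ge2LD(\mathcal S)+3$, then every anonymous linear filter with $\Delta_{k_c}<\varepsilon$ for all $c\in\mathcal S$ satisfies
$$\prod_{c\in\mathcal S}\Delta_{k_c}\ \ge\ M_3\,\theta^{2LD(\mathcal S)}.\tag{15}$$
Consequently, for $G=L^2$ and a nonzero $\mathcal T$-periodic $e\ge0$, anonymous linear filters can attain $\Delta_k\le\theta^{2e_kL-o(L)}$ at all phases if and only if $e\in\mathcal R$.

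*Proof.* The orthonormal Fourier vectors diagonalize $W$. The constant vector has eigenvalue $1$. The others have eigenvalues $\psi(w)$, where $w^G=1$, $w\ne1$, and $\psi$ is as in Lemma 1(b).

Let $F(\lambda)$ be the map at node $1$ when the given coefficients are run on $N$ nodes with weight matrix $\lambda J_N$. Suppose that $Wq=\lambda q$ and that copy $(j,i)$ measures $q_jy_{i,k}$. By induction over the fusion steps, all its messages and outputs are $q_j$ times those of node $i$ in this $N$-node run.

Therefore the map from all measurements to $(\hat x_{(j,1),k}-\hat x_k)_{j=1}^G$ is unitarily equivalent to a block diagonal matrix with blocks $F_k(1)-F_k^*$ and $F_k(\psi(w))$. Applying (12), with $GN$ nodes and noise level $Gr$, gives
$$\frac Nr\,\Delta(k)\ \ge\ \|F_k(1)-F_k^*\|_F^2+\sum_{w^G=1,\ w\ne1}\|F_k(\psi(w))\|_F^2 .\tag{16}$$

Shift $\mathcal S$ by a multiple of $\mathcal T$ large enough that $\beta_c\ge1$ and $\Delta(k_c)<\varepsilon$ for all $c$. This does not change $H[F^*]$. By Lemma 4, $p(\lambda)=\det H[F(\lambda)]$ has degree at most $h=LD(\mathcal S)$.

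By (11) and (16), each row of $H[F(1)]-H[F^*]$ has squared norm at most $\kappa_0N\varepsilon/r$. Since $\det H[F^*]=1$, a sufficiently small $\varepsilon$, depending only on the original system and $\mathcal S$, ensures that $|p(1)|\ge1/2$. Lemma 1(b), Hadamard's inequality, (11) and (16) now yield
$$\tfrac1{16}(1-\sigma)^2(1-\theta)^2\theta^{2h+2}\le\prod_{c\in\mathcal S}\frac{\kappa_0N}{r}\,\Delta(k_c).$$
The upper limit over the shifts gives (15).

Suppose that $e$ is attained with $G=L^2$. From any selection, delete the chains with $e_{k_c}=0$. This preserves the left side of (3) and does not increase its right side. The remaining gaps tend to zero, so (15) applies for large $L$ and implies (3).

Conversely, Algorithm 1 is anonymous, and replication does not change the constants of Theorem 1. Hence it gives $\Delta_k\le M_1NL^2\theta^{2e_kL}$ for $L\ge L_0$. ∎

**Remark 2.** Some restriction on the filter is unavoidable. If the weights are positive and known, and the nodes are labeled, any scalar sum can be computed in two steps. Each node $j$ first sends its term divided by $l_{1j}$. Then node $1$ alone sends the sum, and node $i$ divides what it receives by $l_{i1}$. Likewise, $G$ must grow with $L$ in Theorem 3, because a fixed known network admits finite-time consensus [18].

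### C. The Period-Averaged Gap

**Corollary 1.** Let $r_k=\operatorname{rank}K_{k-1}$, and suppose that some $r_k$ is positive.

(a) The largest constant sequence in $\mathcal R$ has the value
$$e^\star=\min_{k:\,r_k>0}\ \ell_k\min\{1,m_k/r_k\}.$$
If $e^\star>0$, the optimal decay factor of the period-averaged gap per unit of $L$ is $\theta^{2e^\star}$, in the settings of Theorem 2 (with $\theta=\theta_\sigma$) and Theorem 3.

(b) If $\ell_k=1$ and $m_k\ge n$ for all $k$, then $\mathcal R$ is the box $0\le e_k\le\inf\{h:V_{k,h}\ne0\}$.

*Proof.* (a) Selecting the chains born at $k$, with deadline $k$, gives $r_ke_k\le\ell_k\min\{m_k,r_k\}$. Conversely, $a_{c,\beta_c}=e^\star$, with all other entries zero, solves (4). The period average lies within a factor $\mathcal T$ of the largest gap.

(b) At most $n$ chains are alive at once, so $a_{c,u}=1$ is feasible in (4) and is the largest possible choice. The remaining conditions read $e_k\le k-\beta_c+1$ for every chain alive at $k$. ∎

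**Remark 3.** With the budget of CMDF, $e^\star=1$. Thus, for weights with $\|\mathcal L-J_N\|_2\le\sigma$, the factor $\sigma$ of [6, Corollary 1] can be replaced by $\sigma^2$, and by $\theta_\sigma^2$ for symmetric weights. In the settings of Theorems 2 and 3, neither memory nor longer messages improve the period average further.

## V. Examples

**Example 1 (competing phases).** Let $n=\mathcal T=2$, $A_k=Q_k=R_{i,k}=I$ and $\ell_k=m_k=1$, with $N$ even. Let $C_{i,k}=I$ at even times and $C_{i,k}=\operatorname{diag}(0,1)$ at odd times.

The Riccati equation decouples, so $U_k=\mathbb R^2$ for odd $k$, and $U_k$ is the second axis for even $k$. Up to shifts there are three chains, with lifetimes $\{1,2\}$, $\{1\}$ and $\{2\}$. The region is
$$\mathcal R=\{e\ge0:\ 2e_1\le1,\ \ e_1+2e_2\le2\}.$$
The first inequality comes from the two chains born at time $1$, with deadline $1$. The second comes from all three chains with their latest deadlines. Conversely, (4) is solved by giving $e_1$ and $e_2$ to the two short chains and the remaining capacity to the long one.

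The exponents $e_1=1/2$ and $e_2=1$ are each attainable, but Theorem 2 gives
$$\bar\Delta_1\bar\Delta_2^{\,2}\ge M_2^3\,\theta_\sigma^{4L}.$$
Hence an oblivious linear filter with the optimal order $\bar\Delta_2=O(\theta_\sigma^{2L})$ has $\bar\Delta_1$ bounded away from zero, however large $L$ is.

**Example 2 (the system simulated in [6]).** Here $n=4$, $\mathcal T=30$ and $N=20$. Six sensors measure the first or third coordinate at odd times, and the others take no measurements, so Assumption 2 holds. The matrix $A_k$ has two equal diagonal blocks, with determinant
$$(0.8+0.4\sin\tfrac{\pi k}3)(0.9+0.3\cos\tfrac{\pi k}5)-0.35\sin\tfrac{\pi k}5\cos\tfrac{\pi k}3 .$$
This is at least $0.48-0.35$ if $3$ divides $k$, and at least $0.27-0.175$ otherwise. Thus $A_k$ is invertible. Two chains are born at each even time, none is born at an odd time, and each lives for at least two instants.

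Take $\ell_k=1$ and $m_k=m$, and put $b=\min\{1,m/2\}$. Then $\mathcal R$ is given by $e_k\le b$ for even $k$ and $e_k\le2b$ for odd $k$. Necessity follows by selecting the two youngest chains with deadline $k$. Sufficiency follows by giving each chain the rate $b$ in its first two intervals.

For the value $\sigma=0.92$ reported in [6] and symmetric weights, messages of two scalars give the decay factors
$$\theta_\sigma^2\approx0.437\ \text{ at even times},\qquad\theta_\sigma^4\approx0.191\ \text{ at odd times}.$$
The guarantee of [6] is a factor arbitrarily close to $0.92$, with messages of four scalars and a matrix. By Theorem 2, no oblivious linear filter improves either of the two factors in the worst case, whatever its message length.

## VI. Conclusion

The trade-off between fusion steps and accuracy on periodic systems has been reduced to a deadline scheduling problem for the Brunovský chains of the centralized filter. Every nonzero feasible exponent profile is attained by an explicit filter. No other profile is attainable by oblivious linear filters on symmetric networks under Assumption 2, or by anonymous linear filters on the large networks (14). Nonlinear messages, separate access to each neighbor's message, and the exact base for oblivious filters on directed networks are not covered and remain for future study.

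## Appendix A: Proof of Lemma 1

(a) This is the classical extremal property of $T_h$ [17]. The case $h=0$ is trivial. Otherwise let $Z_h=\{\sigma\cos(j\pi/h):0\le j\le h\}$. At the point $1$, the $j$th Lagrange polynomial of $Z_h$ has sign $(-1)^j=T_h(\cos(j\pi/h))$. The absolute values of these polynomials at $1$ therefore sum to
$$T_h(1/\sigma)=\tfrac12(\theta_\sigma^h+\theta_\sigma^{-h})\le\theta_\sigma^{-h}.$$
Interpolating $p$ on $Z_h$ proves the claim.

(b) In both cases $\psi(1)=\sigma$ and $\psi(1/\theta)=1$. Let $B$ be the maximum in the statement, and write
$$q(w)=(\psi(w)-\sigma)\,p(\psi(w))=\sum_{|j|\le h+1}q_jw^j.$$
Then $|q|\le2B$ at all $G$th roots of unity, including $w=1$. Since $G\ge2h+3$, discrete Fourier inversion gives $|q_j|\le2B$. Hence
$$(1-\sigma)|p(1)|=|q(1/\theta)|\le\frac{2B\,\theta^{-h-1}}{1-\theta}.\qquad∎$$

## Appendix B: Proof of Lemma 2

By periodicity and finite dimension, there is an $h\ge1$ with $V_{k,h}=X_k$ for all $k$. For $x\in U_\beta$, one then has $\Phi_{\beta+h,\beta}x\in V_{\beta+h,h}$, so later inputs can cancel this vector. Hence $x$ is the value at time $\beta$ of a trajectory supported in $[\beta,\beta+h-1]$.

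Let $U_\beta^\gamma$ be the space of values at time $\beta$ of trajectories supported in $[\beta,\gamma]$. These spaces increase to $U_\beta$. Choose a basis of $U_\beta$ that contains a basis of each of them. For every basis vector, take the least $\gamma$ for which it lies in $U_\beta^\gamma$, together with a corresponding trajectory. Do this for $\beta=1,\dots,\mathcal T$ and extend by shifts. This defines the chains and proves (i).

If a trajectory vanishes before $s$, its value at $s$ lies in $U_s$ and can be removed by subtracting chains born at $s$. Repeating at $s+1,s+2,\dots$ proves (iii). It also proves the spanning part of (ii), since $X_k$ consists of the values at time $k$ of such trajectories.

For independence, suppose that $g=\sum\alpha_cg^c$ is a nonempty combination of chains alive at $k$, with all $\alpha_c\ne0$ and $g_k=0$. Let $\beta$ be the earliest birth time involved. By (i), $g_\beta\ne0$, so $\beta<k$. Setting $g$ to zero after time $k$ leaves a trajectory, and therefore $g_\beta\in U_\beta^{k-1}$. This space is spanned by the basis vectors with $\gamma_c<k$. However, $g_\beta$ is a nonzero combination of basis vectors with $\gamma_c\ge k$, a contradiction. ∎

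## Appendix C: Proof of Lemma 3

If (4) holds, then
$$\sum_{c\in\mathcal S}e_{k_c}\le\sum_u\ \sum_{c\in\mathcal S:\ \beta_c\le u\le k_c}a_{c,u}\le D(\mathcal S).$$

Conversely, let $e\in\mathcal R$, and consider the chains born in $[1,p\mathcal T]$. Put $E_{c,k}=\max_{\beta_c\le t\le k}e_t$ and $E_{c,\beta_c-1}=0$. Build a flow network with a vertex for each relevant time $u$, a vertex $(c,k)$ for each $k\in I_c$, and the following edges:

- source $\to u$, with capacity $\ell_um_u$;
- $u\to(c,u)$, with capacity $\ell_u$;
- $(c,k)\to(c,k+1)$, with infinite capacity;
- $(c,k)\to$ sink, with capacity $E_{c,k}-E_{c,k-1}$.

In a finite cut, the sink side meets each chain in an initial segment. The nonempty segments define a selection $\mathcal S$, with their last times as deadlines. Each vertex $u$ contributes either $\ell_um_u$ or $\ell_u\nu_u$ to the cut. The capacity of the cut is therefore at least
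$$D(\mathcal S)+\sum_cE_{c,\gamma_c}-\sum_{c\in\mathcal S}E_{c,k_c}.$$
Moving each deadline back to a time at which $E_{c,k_c}$ is attained does not increase $D$. Thus (3) gives $\sum_{c\in\mathcal S}E_{c,k_c}\le D(\mathcal S)$. By the max-flow min-cut theorem, some flow saturates all edges into the sink. Its values on the edges $u\to(c,u)$ satisfy (4) for the chains considered.

Average these values over the $p$ shifts of each chain, and extend the result periodically. The first and third conditions of (4) are preserved. If $h$ bounds the lifetimes, at most $p+h$ times in each residue class carry flow. The second condition therefore holds with an extra factor $(p+h)/p$. Any limit point as $p\to\infty$ satisfies (4). ∎

## Appendix D: Proof of Lemma 4

The response of (1) to the input $w_{c'}$ is a trajectory that vanishes before $\beta_{c'}$ and equals $g^{c'}_{\beta_{c'}}$ at that time. By Lemma 2(iii), it is $g^{c'}$ plus a combination of chains born strictly later. The $(c,c')$ entry of $H[F^*]$ is the coefficient of $g^c$ in this response. When the chains are ordered by birth, $H[F^*]$ is triangular with unit diagonal, so its determinant is one.

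For the degree bound, give each fusion step its own variable in place of $\lambda$. The determinant is a polynomial in these variables. It suffices to show that its degree in the variable $\lambda'$ of any one step of interval $u$ is at most $\min\{m_u,\nu_u\}$.

Write $\mathcal L_1=ab^T$. The variable $\lambda'$ enters the computation only once, as a multiplier of the vector $\sum_jb_jz_j\in\mathbb C^{m_u}$. With the other variables fixed, the matrix is therefore $H_0+\lambda'H_1$ with $\operatorname{rank}H_1\le m_u$. Its determinant has degree at most $m_u$ in $\lambda'$.

By causality, entry $(c,c')$ vanishes unless $\beta_{c'}\le k_c$, and it depends on $\lambda'$ only if $\beta_{c'}\le u\le k_c$. In a nonzero term of the Leibniz expansion, every row with $k_c<u$ is thus matched to a column with $\beta_{c'}\le u$. The number of such columns left for the other rows is
$$\#\{c\in\mathcal S:\beta_c\le u\}-\#\{c\in\mathcal S:k_c<u\}=\nu_u .$$
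Only these $\nu_u$ factors can contain $\lambda'$, so the degree is also at most $\nu_u$.

Summing over all steps bounds the total degree by $\sum_u\ell_uL\min\{m_u,\nu_u\}=LD(\mathcal S)$. Setting all variables equal to $\lambda$ completes the proof. ∎
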